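# Learning Deep Interval Neural Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

An interval neural network maps a box of inputs to an interval of outputs. We prove that this map can be learned in polynomial time, at any depth, by a learner that may ask for its exact value on chosen boxes. The result covers leaky ReLU networks and residual ReLU networks with arbitrary weights and generic biases, whether or not the absolute values of the weights are smoothed. For a network with $M$ nonlinear neurons, the learner mispredicts at most $M(2M-1)$ boxes of any sequence and predicts all the others exactly. Under a sign condition on the training data, it also recovers the architecture and the weights. If one-way functions exist, the same class of networks cannot be learned in polynomial time from its values at points. A worked example is included.

## 1. Introduction

Imprecise measurements are often recorded as intervals, and a neural network can process them by interval arithmetic. Such networks were developed in [1, 2]. The same computation, under the name interval bound propagation, is now a standard way to certify the robustness of deep networks [3, 4], and its approximation power is studied in [5]. In [6], Yang and Wu smoothed the absolute values in the radius formula and proved, under suitable assumptions, that the gradient algorithm converges to a stationary point. The task they pose is to find weights that reproduce the interval data. Convergence to a stationary point does not tell us whether this can be done efficiently, even when the data come from such a network.

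For point data, the corresponding problem has been studied extensively with queries. In [7], a polynomial-time algorithm is given for one hidden layer and Gaussian inputs. In [8], exact polynomial-time learning is proved for one hidden layer, and for a class of networks with two hidden layers, under general position assumptions. Gradient queries for one hidden layer are treated in [9]. Deeper networks are extracted in [10–12] by locating the surfaces on which neurons switch, and conditions for their identifiability are given in [13]. These results for deep networks need the relevant parts of the surfaces to be accessible. We know of no polynomial-time guarantee for arbitrary depth, architecture, and weights.

In this paper we obtain such a guarantee from interval data. The proof rests on two observations. First, as a box grows from a point, every endpoint inside the network moves monotonically. Each neuron therefore switches exactly once, and a single family of nested boxes exposes all the neurons. Second, the interaction of two endpoints cannot affect a prediction until they exchange their switching order, and one observed exchange determines it. The learner keeps the partial order of pairs that it has not seen exchanged, and every wrong prediction removes a pair. Thus quadratically many corrections suffice, although the network may have exponentially many linear pieces.

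Locating kinks by bisection and reading weights from the bending of one surface across another are ideas from [8, 10, 11]. Learning from counterexamples follows [14], the sample bound uses the counting argument of [15], and the use of pseudorandom functions to rule out learning goes back to [16, 17]. Our algorithm needs exact answers on chosen boxes. It applies to piecewise linear activations rather than the smooth ones of [6], and we make no claim about noisy data or gradient training.

Section 2 fixes the interval notation and Section 3 defines the networks. The algorithm is given in Section 4, the theorems in Section 5, and an example in Section 6. All proofs are in the appendix.

## 2. Interval Arithmetic

We write an interval as $X=[x^L,x^U]=\langle x^C,x^R\rangle$, where $x^C$ is the midpoint and $x^R$ the radius. For a real number $w$ and a continuous nondecreasing function $f$,

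$$
X_1+X_2=\langle x_1^C+x_2^C,\;x_1^R+x_2^R\rangle,\qquad wX=\langle wx^C,|w|x^R\rangle,\qquad f(X)=[f(x^L),f(x^U)]. \tag{2.1}
$$

A *box* is a vector of $N$ intervals. We identify it with $z=(x,r)\in\mathbb R^{2N}$, where $x$ lists the midpoints and $r\ge0$ lists the radii. A *point* is a box with $r=0$. We put $t^+=\max(t,0)$.

## 3. Interval Neural Network

The network is a directed acyclic graph with $N$ inputs and one output. Its depth is arbitrary, and connections may skip layers. A neuron $\nu$ whose predecessors have values $\langle h_e^C,h_e^R\rangle$ forms

$$
S_\nu=\Big\langle b_\nu+\sum_e w_{\nu e}h_e^C,\;\sum_e\varphi(w_{\nu e})h_e^R\Big\rangle,\qquad \varphi(w)\ge|w|. \tag{3.1}
$$

The choice $\varphi(w)=|w|$ gives interval bound propagation. The smoothing function of [6] also satisfies $\varphi(w)\ge|w|$.

There are $M$ *nonlinear* neurons, whose values are $f(S_\nu)$ with

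$$
f(t)=\max(t,\alpha t),\qquad 0\le\alpha<1. \tag{3.2}
$$

This is the ReLU for $\alpha=0$ and the leaky ReLU for $\alpha>0$. The other neurons are *linear* and have value $S_\nu$. The output neuron is linear, and its value is $Y(z)=\langle y^C(z),y^R(z)\rangle$.

The numbers $w$, $\varphi(w)$, $b_\nu$, and $\alpha$ are rational, and $L\ge N+M$ bounds the bit length of the whole description. The learner is given $N$ and $L$, but not the graph. A *query* at a rational box $z$ returns $Y(z)$.

## 4. Learning the Interval Neural Network

### *4.1. Endpoint Structure of the Network*

Call $x^U$ and $-x^L$ the upper and lower *signed endpoints* of an interval. By (3.1), each signed endpoint of $S_\nu$ is $\pm b_\nu$ plus a combination of signed endpoints of the predecessors. The coefficient is $(\varphi(w)+w)/2$ between endpoints of the same kind and $(\varphi(w)-w)/2$ between endpoints of opposite kinds. Both are nonnegative. The *endpoint graph* has one edge for each positive coefficient.

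The $m=2M$ signed endpoints of the nonlinear neurons are called *units*. For the analysis we number them in order of computation, and we write $j^*$ for the other unit of the same neuron as $j$. Let $s_j$ and $g_j$ be the values of unit $j$ before and after activation. Then

$$
g_j=\alpha s_j+(1-\alpha)s_j^+\quad\text{(upper unit)},\qquad g_j=s_j-(1-\alpha)s_j^+\quad\text{(lower unit)}. \tag{4.1}
$$

Consequently there are affine functions $\ell_j$ and numbers $a_{ji}$ such that

$$
s_j=\ell_j+\sum_{i<j}a_{ji}s_i^+. \tag{4.2}
$$

The outputs $y^C,y^R$ have the same form, with a sum over all units. These formulas define functions on all of $\mathbb R^{2N}$. Changing the sign of $r$ exchanges the two ends of every interval, so

$$
s_{j^*}(x,r)=-s_j(x,-r),\qquad y^C(x,-r)=y^C(x,r),\qquad y^R(x,-r)=-y^R(x,r). \tag{4.3}
$$

A *pattern* is a set $A$ of units, and $A+j$ means $A\cup\{j\}$. In (4.2), replace $s_i^+$ by $s_i$ for $i\in A$ and by $0$ otherwise. This gives affine functions $s_j^A$ and $Y^A=(y^{C,A},y^{R,A})$. By induction along (4.2), adding a unit $i$ to $A$ changes each of these functions by a multiple of $s_i^A$.

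The pattern $A$ is *valid* at $z$ if $s_j(z)\ge0$ for $j\in A$ and $s_j(z)\le0$ for $j\notin A$. By induction, this is equivalent to the same inequalities for the $s_j^A(z)$, and it implies $s_j(z)=s_j^A(z)$ and $Y(z)=Y^A(z)$.

A *parameter* is a pair $p=(x,q)$ with $q\in(0,\infty)^N$. Its *line* is

$$
z_p(t)=(x,tq),\qquad t\in\mathbb R. \tag{4.4}
$$

Under the assumptions of Section 5, each $s_j$ increases strictly along this line and has one zero $\tau_j(p)$. We call $p$ *regular* if these $m$ zeros are distinct. They then order the units, and the initial segments $A_0\subset\dots\subset A_m$ of this order are the successive valid patterns.

To *read* the line means to compute $Y^{A_0},\dots,Y^{A_m}$ by queries. If $j$ is the $k$th unit, the *wall*

$$
G_k=y^{R,A_k}-y^{R,A_{k-1}} \tag{4.5}
$$

is a nonzero multiple of $s_j^{A_{k-1}}$ (Lemma A.1). Reading a line does not reveal which unit belongs to which wall.

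### *4.2. Learning Algorithm*

The learner maintains a strict partial order $\prec$ on the units. An *ideal* is a pattern that contains all $\prec$-predecessors of its members. An ideal $A$ is *ready for* $j$ if $j\notin A$ and $A+j$ is an ideal. A parameter is *compatible* if it is regular and its order extends $\prec$. The learner also keeps *records* $(j,A)$, each storing the function $s_j^A$ for an ideal $A$ ready for $j$.

A *family* $v$ assigns an affine function $v^A$ to every ideal $A$. A single affine function is regarded as a family that does not depend on $A$. Define $\chi_jv$ by $(\chi_jv)^A=v^A$ if $j\in A$ and $(\chi_jv)^A=0$ otherwise. The learner stores families by the recursive formulas of Step 2 and never lists all ideals.

The precision of the perturbations and bisections below is specified in Lemma A.2.

**Step 1 (base line).** Choose a small random perturbation $p_0$ of $(0,\mathbf 1)$ and read its line. Name the units by their positions on this line, let $\prec$ be their order, and let $B_0,\dots,B_m$ be its initial segments.

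From now on, rescale each $s_j$ and $g_j$ by the positive constant that makes the slope of $s_j$ at its zero on this line equal to $1$. This preserves the form of (4.1) and (4.2). By (4.3), $j$ and $j^*$ receive the same constant. For the $k$th unit $j$, normalizing $G_k$ gives the *base record* $(j,B_{k-1})$.

**Step 2 (model).** Start with $K=\emptyset$ and the space $\widehat V$ of affine functions. While some unit lies outside $K$, find $j\notin K$ and $v_j\in\widehat V$ such that

$$
v_j^A=s_j^A\quad\text{for every record }(j,A). \tag{4.6}
$$

This is a linear system for each candidate $j$. Among its solutions, take the one minimizing the sum of the squared coefficients of $v_j^{B_0},\dots,v_j^{B_m}$. Add $j$ to $K$ and add $\chi_jv_j$ to the spanning set of $\widehat V$.

At the end, find the elements of $\widehat V$ that agree with $y^C$ and $y^R$ on $B_0,\dots,B_m$. Call this pair $\widehat Y$.

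**Step 3 (prediction).** Given a box $z$, add a small random positive vector to obtain a parameter $p$. Perform the following *sweep*, starting from $A=\emptyset$. Among the units $j$ for which $A$ is ready, choose the one for which $v_j^A(z_p(t))$ has the smallest zero. Note the wall $v_j^A$, add $j$ to $A$, and continue until all units are used.

Predict $\widehat Y^A(z)$, where $A$ is the set just before the first chosen zero that is at least $1$, or the full set if there is no such zero. If the sweep meets a nonpositive slope, stop and predict arbitrarily. This step makes no queries.

**Step 4 (correction).** Read the line of $p$ and test whether its walls are proportional, position by position, to those of the sweep. If so, go to the next box.

Otherwise bisect the segment from $p_0$ to $p$ until two neighboring grid parameters $p',p''$ are found such that $p'$ passes the test and $p''$ fails. Let $k$ be the first failing position at $p''$. Let $A$ be the set of the first $k-1$ units at $p'$, and let $i,j$ be the next two. Using the walls read at $p''$, solve

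$$
v_j^{A+i}=aG_k+c\,v_i^A,\qquad v_i^A=a'G_{k+1}+c'G_k \tag{4.7}
$$

for $a,c,a',c'$. Delete the relation $i\prec j$ and add the four records

$$
s_i^A=v_i^A,\qquad s_j^{A+i}=v_j^{A+i},\qquad s_j^A=aG_k,\qquad s_i^{A+j}=a'G_{k+1}. \tag{4.8}
$$

Rebuild the model by Step 2 and repeat Step 4.

## 5. Learning Theorems for the Interval Neural Network

We use the following assumptions. The empty set is regarded as having infinite codimension.

$(A1)$ For every box and every unit $j$, the endpoint graph has a path from an input to the output through $j$. If $\alpha=0$, the path can be chosen so that every other unit on it corresponds to a positive end $s^U$ or $s^L$ of its neuron.

$(A2)$ For $k\le3$ and any $k$ units of distinct neurons, the common zero set of their functions $s_j$ has codimension at least $k$ in $\mathbb R^{2N}$. Its intersection with $\{r=0\}$ has codimension at least $k$ in $\mathbb R^N$.

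$(A3)$ If $A\subsetneq B$ are patterns, each valid at some box with positive radii, then $y^{R,A}\ne y^{R,B}$.

$(A4)$ We have $\varphi(w)=|w|$, the learner knows $\alpha$, and the output is the only linear neuron. For any two hidden neurons joined by a connection, their preactivations at the training midpoints take all four combinations of strict signs.

Assumption $(A1)$ holds in the following cases.

1. *Leaky ReLU networks* in which every neuron lies on an input–output path of nonzero weights. Neurons on no such path are constant or irrelevant.
2. *Residual ReLU networks*, meaning that every nonlinear neuron lies on such a path whose other neurons are linear.
3. *Layered ReLU networks* in which, at every point input, each hidden neuron has both a positive and a negative connection to active neurons of each adjacent hidden layer. We also require nonzero first-layer weight vectors and nonzero output weights. The path can then use the upper endpoints of neurons that are active at the midpoint.

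Assumptions $(A2)$ and $(A3)$ are general position conditions, as Theorem 5.2 shows. Assumption $(A4)$ is needed only to recover the weights themselves.

**Theorem 5.1.** *Let the network satisfy $(A1)$, $(A2)$, and $(A3)$, and let $0<\delta<1$. Present rational boxes $z_1,\dots,z_J$ to the algorithm one at a time, possibly adaptively. It runs in time polynomial in $L$, $J$, $\log(1/\delta)$, and the bit length of the boxes. With probability at least $1-\delta$, the following hold.*

*(i) The prediction equals $Y(z_a)$ for all but at most $M(2M-1)$ indices $a$.*

*(ii) Within the same time bound one obtains an ordinary ReLU network, with input $(x,r)$, skip connections, and $2M$ hidden neurons, that outputs $(y^C(z_a),y^R(z_a))$ exactly for every $a$.*

*(iii) If the boxes are independent samples from an arbitrary distribution and*

$$
J\ge\frac{2M^2+\ln(2/\delta)}{\varepsilon}, \tag{5.1}
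$$

*then the final predictor of Step 3 equals $Y(z)$ on a fresh sample $z$ with probability at least $1-\varepsilon$.*

*(iv) If $(A4)$ also holds, then within the same time bound one recovers the graph, weights, and biases, up to renumbering and positive rescaling of the hidden neurons.*

Points are boxes, so the theorem includes learning the ordinary function computed by the network. The bounds in (i) and (iii) do not depend on the input dimension, the depth, or the size of the weights.

**Theorem 5.2.** *Fix everything except the biases of the nonlinear neurons. Draw these in order so that, given the earlier ones, each takes any single value with probability at most $\vartheta$. Then the probability that $(A1)$ holds while $(A2)$ or $(A3)$ fails is at most $3\cdot64^M\vartheta$.*

Thus, whatever the weights of a leaky or residual network, $(A2)$ and $(A3)$ hold for almost all biases. They hold with probability at least $1-\delta$ after an arbitrarily small perturbation using $6M+\lceil\log_2(3/\delta)\rceil$ random bits per bias.

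**Theorem 5.3.** *Suppose that one-way functions exist, and restrict both the inputs and the queries to points. Then no randomized polynomial-time learner can guarantee, with probability $2/3$ for every network satisfying $(A1)$–$(A3)$ and every input sequence, a number of wrong predictions bounded by a polynomial in $L$. Here, as in Theorem 5.1, no query is made between receiving an input and predicting its value.*

## 6. Numerical Example

We carry out one correction by hand, omitting the perturbations and the normalization. Take $N=1$, $\alpha=1/2$, $\varphi(w)=|w|$, and

$$
Y=f\big(3X-2f(X)-3\big). \tag{6.1}
$$

On points this equals $x-f(x)+f(x-3)$. Hence point data cannot even show that the network has two hidden layers.

Let $u,u^*$ be the upper and lower units of the inner neuron, and $e,e^*$ those of the outer neuron. We use $r$ as the coordinate on each line. At the base midpoint $x=1$, the units $u,e^*,e,u^*$ switch at $r=-1,-2/5,2/5,1$. The base records are

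$$
x+r,\qquad -x+5r+3,\qquad x+5r-3,\qquad -x+r. \tag{6.2}
$$

For the box $\langle1/4,1/2\rangle$, the first model predicts $[-21/8,-1/8]$. The true value is $[-21/8,-1/4]$.

Bisection locates an exchange of $u$ and $e^*$ at $x=1/2$. Beyond it, the first wall is proportional to $-2x+4r+3$. The first equation of (4.7) becomes

$$
-x+5r+3=(-2x+4r+3)+(x+r). \tag{6.3}
$$

The records for $e^*$ are therefore fitted by

$$
s_{e^*}=-2x+4r+3+s_u^+=3(r-x)+2g_u+3. \tag{6.4}
$$

This displays the weights $3,-2$ and the bias $-3$ of (6.1). A second correction exchanges $e$ and $u^*$, after which the prediction is exact.

## Appendix

We prove five lemmas under $(A1)$–$(A3)$ and then deduce the theorems.

Call a rational number *short* if its bit length is bounded by a fixed polynomial in $L$, $\log(J/\delta)$, and the bit length of the training boxes. The learner can compute all such bounds. The coefficients of all $s_j^A$ and $Y^A$ are short, since they are sums of products along paths and have a common short denominator.

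**Lemma A.1.** *Along every line, each $s_j$ is piecewise affine with positive slopes. Its zero $\tau_j(p)$ is continuous in $p$, and $\tau_{j^*}=-\tau_j$. The line of a short regular parameter can be read in polynomial time, and its walls are as described after (4.5).*

*Proof.* Let $A$ be valid at a box, and write

$$
s_j^A(x,r)=s_j^A(x,0)+\gamma_j^A\cdot r. \tag{A.1}
$$

The signed endpoints of the inputs are $\pm x_i+r_i$. So each entry of $\gamma_j^A$ is a sum, over paths in the endpoint graph, of products of nonnegative coefficients and slopes. By $(A1)$, at least one product is positive. Hence $\gamma_j^A\cdot q>0$.

This proves the first assertion for $t>0$, and (4.3) gives it for $t<0$. There are finitely many pieces, so the zero exists and is unique. Its continuity follows from strict monotonicity and the continuity of $s_j$. The identity $\tau_{j^*}=-\tau_j$ follows from (4.3).

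For a short regular $p$, the $M$ positive zeros are short. Consider the odd multiples of $2^{-P}$ in $(0,2^P)$. For a large enough polynomial $P$, this grid avoids the zeros and meets each of the $M+1$ intervals into which they divide $(0,\infty)$.

At a grid point all $s_j$ are nonzero and short. The pattern is therefore constant in a ball of known short radius, and $2N+1$ queries give the affine piece of $Y$ there. By $(A3)$, two grid points have the same piece of $y^R$ exactly when no zero lies between them. Bisection thus finds all the pieces for $t>0$ with $O(MP)$ such evaluations. The others follow from (4.3).

Finally, consecutive patterns differ in one unit $j$, so $G_k$ is a multiple of $s_j^{A_{k-1}}$. It is nonzero by $(A3)$ and (4.3). □

A *tie* is an equality between zeros $\tau_j$ of different units. Call a segment of parameters *good* if its ends are regular, only finitely many of its points have ties, and none has three equal zeros.

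**Lemma A.2.** *The perturbations can be chosen short and independent, by a rule depending only on the box and on $L,J,\delta$, with the following properties.*

*(a) Every pattern valid at the perturbed box $p=z_p(1)$ is valid at $z$. Every nonzero $s_j(x,0)$ keeps its sign when the midpoint is perturbed.*

*(b) With probability at least $1-\delta/2$, all $J$ segments from $p_0$ to the perturbed boxes are good.*

*(c) Each of these good segments has a computable grid of short regular parameters, including its ends, such that the orders at neighboring grid points differ only by disjoint transpositions of adjacent units.*

*Proof.* With the notation (A.1) for all patterns, consider the $2^{O(M)}$ polynomials

$$
\Delta_{ij}^A(x,q)=s_i^A(x,0)\,(\gamma_j^A\cdot q)-s_j^A(x,0)\,(\gamma_i^A\cdot q). \tag{A.2}
$$

They have degree at most two, and their signs determine the order of the zeros, including ties. Indeed, start with $A=\emptyset$ at $t=-\infty$. The next units to switch are those outside $A$ whose functions $s_j^A$ have the smallest zero, and (A.2) compares these zeros.

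We first show that almost every segment is good. A tie of $k\in\{2,3\}$ units at $t\ne0$ involves distinct neurons. By $(A2)$, the point $(x,tq)$ then lies in a set of codimension at least $k$, so $p$ lies in a set of codimension at least $k-1$. A tie of $k$ units at $t=0$ makes at least $k-1$ neurons vanish at $(x,0)$, which gives the same bound.

Thus ties occur on a null set, and triple ties on a semialgebraic set of codimension at least two. Write a segment as $(1-\lambda)p_0+\lambda p$. For almost every pair $(p_0,p)$, it has no tie at any rational $\lambda\in[0,1]$. Its set of ties is semialgebraic and hence finite. The pairs whose segment meets a triple tie have dimension at most $2N+(2N-2)+1<4N$.

Next we make this effective. Goodness depends only on the sequence of sign vectors of (A.2) along the segment. That sequence is determined by the corresponding sequences for pairs of polynomials. For two quadratics in $\lambda$, the Tarski–Seidenberg theorem [18] shows that the sequence on $[0,1]$ is determined by the signs of a fixed finite list of polynomials in their six coefficients.

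Substitution gives $2^{O(M)}$ polynomials of bounded degree in $(p_0,p)$. Let $Q$ be the product of those that are not identically zero. Goodness is locally constant where $Q\ne0$. Since almost every pair is good, every pair with $Q\ne0$ is good.

Draw each coordinate of each perturbation uniformly from $\{\zeta,2\zeta,\dots,D\zeta\}$. A nonzero polynomial of degree $d$ vanishes at a random point of such a grid with probability at most $d/D$ [19]. Hence $Q(p_0,\cdot)$ is nonzero except with probability at most $\deg Q/D$. Given this, each $Q(p_0,p)$ is nonzero except with the same probability, even if the box is chosen adaptively. A short $D\ge2(J+1)\deg Q/\delta$ gives (b).

Choose a short $\zeta>0$ so small that all nonzero numbers $s_j^A(x,r)$ and $s_j^A(x,0)$ keep their signs. Then a pattern valid after the perturbation is valid before it, both at the box and at its midpoint. This gives (a).

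For (c), the restrictions of (A.2) to the segment have short coefficients. The distinct real roots of the nonzero restrictions are therefore separated by a known short positive number, and their rational roots have short denominators. Take the grid consisting of $0$, $1$, and the odd multiples of $2^{-P}$ between them, for a large enough polynomial $P$. Interior grid points are not roots, and neighbors enclose at most one root.

On a good segment, ties occur only at roots, since the signs are locally constant elsewhere. By continuity, the orders on both sides of a root refine the order with ties at the root. Its classes have at most two members, which proves (c). □

Call the state of the learner *sound* if the following hold:

- $\prec$ is a partial order contained in the base order, and all base records are present.
- Every record $(j,A)$ has $A$ ready for $j$ and stores the true function $s_j^A$, which is nonzero.
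- For every incomparable pair $i,j$, there is an ideal $A$ for which $(i,A)$, $(j,A)$, $(i,A+j)$, and $(j,A+i)$ are records.

The state after Step 1 is sound.

Regard $s_j$ as the family $(s_j^A)$ and put $h_j=\chi_js_j$. Let $V$ be the span of the affine functions and $h_1,\dots,h_m$. By (4.2), it contains every $s_j$, as well as $y^C$ and $y^R$. For $A$ ready for $i$, call $v^{A+i}-v^A$ a *jump of $v$ across $i$*. The triangular form of (4.2) gives

$$
v=\ell+\sum_{k\le i}c_kh_k\quad\Longrightarrow\quad v^{A+i}-v^A=c_is_i^A, \tag{A.3}
$$

and such a $v$ has no jumps across units numbered after $i$.

Applying (A.3) on the base line to the last nonzero coefficient shows two things. The $h_j$ are linearly independent modulo affine functions, and an element of $V$ is determined by its values on $B_0,\dots,B_m$.

The next lemma is the main step. It shows that polynomially many records control all ideals.

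**Lemma A.3.** *Let the state be sound, and let $v\in V$ satisfy $v^A=s_j^A$ for every record $(j,A)$. Then $v^A=s_j^A$ for every ideal ready for $j$, and $\chi_jv\in V$.*

*Proof.* Put $w=v-s_j$. Replacing $h_i$ by $h_i-s_i$ for $i\prec j$ is a triangular change of basis of $V$. So we may write

$$
w=u+\sum_{i\prec j}c_i(h_i-s_i)+\sum_{i\succeq j}c_ih_i,\qquad u=\ell+\sum_{i\parallel j}c_ih_i, \tag{A.4}
$$

where $i\parallel j$ means that $i$ and $j$ are distinct and incomparable.

An ideal $A$ ready for $j$ contains every $i\prec j$ and no $i\succeq j$. Both sums in the first equation vanish at $A$, so $w^A=u^A$.

Suppose that $c_i\ne0$ for some $i\parallel j$, and take the last such $i$ in the order of computation. Soundness provides records $(j,A)$, $(j,A+i)$, and $(i,A)$. Then $u^A=u^{A+i}=0$. But (A.3) gives $u^{A+i}-u^A=c_is_i^A\ne0$, a contradiction.

Hence $u=\ell$, and the base record for $j$ gives $\ell=0$. This proves the first assertion.

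An ideal containing $j$ contains every $i\prec j$, so $\chi_j(h_i-s_i)=0$ for these $i$. An ideal containing some $i\succeq j$ contains $j$, so $\chi_jh_i=h_i$ for these $i$. Therefore

$$
\chi_jv=h_j+\chi_jw=h_j+\sum_{i\succeq j}c_ih_i\in V. \tag{A.5}
$$

□

**Lemma A.4.** *In a sound state, Step 2 finishes in polynomial time. Its model satisfies $v_j^A=s_j^A$ whenever $A$ is ready for $j$, and $\widehat Y^A=Y^A$ for every ideal $A$.*

*Proof.* Let $V_K$ consist of the elements of $V$ with no jumps across units outside $K$. By (A.3), the last nonzero $h$-coefficient of such an element has its index in $K$. So an element of $V_K$ whose coefficients indexed by $K$ all vanish is affine, and

$$
\dim V_K\le2N+1+|K|. \tag{A.6}
$$

We show by induction that $\widehat V=V_K$, with equality in (A.6). This is clear for $K=\emptyset$.

Assume it for $K$. The first unit $j\notin K$ in the order of computation has $s_j\in V_K$. Hence at least one of the systems (4.6) is solvable.

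Now let $j,v_j$ be any choice made by the algorithm. Lemma A.3 gives $\chi_jv_j\in V$. This family has no jumps across units outside $K+j$. Since $v_j$ has no jump across $j$, the jump of $\chi_jv_j$ across $j$ on the base line is the base record for $j$, which is nonzero. Thus $\chi_jv_j\in V_{K+j}\setminus V_K$, and (A.6) completes the induction.

At the end $\widehat V=V$, so the base values determine $\widehat Y=Y$. The assertion about $v_j$ is Lemma A.3.

It remains to check that bit lengths do not grow from one stage to the next. In the true basis of $V$, the solution set of (4.6) in $V_K$ is defined by equations with short coefficients. The objective is a positive definite quadratic form with short coefficients. At most $\dim V$ of the equations are needed, so Cramer's rule shows that the minimizer is short, with a bound independent of the earlier choices.

The base values of $\chi_jv_j$ are those of $v_j$ or zero, so its true coordinates are short too. Hence all coefficients in the learner's basis are short, and all the linear algebra and evaluations take polynomial time. □

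**Lemma A.5.** *In a sound state, a regular parameter passes the test of Step 4 if and only if it is compatible. In that case the sweep gives its true order. On a good segment, a correction preserves soundness and deletes exactly one pair from $\prec$.*

*Proof.* Suppose that the sweep has followed the true order up to an ideal $A$, and let $j$ be the true next unit. At $z_p(\tau_j)$ the pattern $A$ is valid and $s_j^A=0$. All other units outside $A$ are negative there and have positive slopes. If $A$ is ready for $j$, Lemma A.4 shows that the sweep chooses $j$ and its wall matches. Otherwise the sweep chooses a unit whose function does not vanish at $z_p(\tau_j)$, and its wall does not match. This proves the first two assertions.

The parameter $p_0$ is compatible. So bisection on the grid of Lemma A.2 finds $p',p''$ with polynomially many tests.

Let $j$ be the true unit at the first failing position $k$ of $p''$. By the preceding paragraph, some $i\prec j$ follows $j$ at $p''$. Since $p'$ is compatible, $i$ precedes $j$ at $p'$. By Lemma A.2(c), these two units occupy positions $k,k+1$ in both orders, and the set $A$ of earlier units is the same. These are the objects selected in Step 4.

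The units $i,j$ are adjacent in a linear extension of $\prec$. So no unit lies between them in $\prec$, and deleting $i\prec j$ leaves a partial order. Old ideals remain ideals, and $A+j$ becomes one. The four new records therefore have the required readiness.

The first two functions in (4.8) are correct by Lemma A.4. The functions $s_i^A$ and $s_j^A$ are linearly independent, because they have different zeros on the line of $p'$. Also, for some numbers $\sigma,\sigma'$,

$$
s_j^{A+i}=s_j^A+\sigma s_i^A,\qquad s_i^{A+j}=s_i^A+\sigma's_j^A. \tag{A.7}
$$

The walls $G_k$ and $G_{k+1}$ are nonzero multiples of $s_j^A$ and $s_i^{A+j}$. Hence (4.7) has a unique solution, and it gives the last two functions in (4.8). All four functions are nonzero, and they are the records required for the only new incomparable pair. □

*Proof of Theorem 5.1.* We work on the event of Lemma A.2(b). Outside it, the algorithm is stopped if a step is undefined or the time bound is reached.

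The initial order has $\binom m2=M(2M-1)$ pairs. By Lemma A.5, this bounds the total number of corrections. The running time follows from Lemmas A.1, A.2, and A.4. Each training parameter is compatible once Step 4 ends, and remains so because $\prec$ only shrinks.

(i) If $p$ is compatible when its box $z$ arrives, the sweep finds a pattern $A$ valid at $z_p(1)$. By Lemma A.2(a) it is valid at $z$, so

$$
\widehat Y^A(z)=Y^A(z)=Y(z). \tag{A.8}
$$

Every wrong prediction is therefore followed by at least one correction.

(ii) In the final state, the sweep gives an ideal $A_a$ valid at each training box $z_a$. Run Step 2 again, adding to (4.6) the inequalities

$$
v_j^{A_a}(z_a)\ge0\ \ \text{if }j\in A_a,\qquad v_j^{A_a}(z_a)\le0\ \ \text{if }j\notin A_a. \tag{A.9}
$$

The true $s_j$ satisfies them, so the induction in Lemma A.4 is unchanged. Each minimization is now a rational convex quadratic program, which can be solved in polynomial time [20]. Its minimizer also minimizes the objective on the affine subspace given by the active constraints, so it is still short.

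In the resulting formulas, replace each $\chi_jv_j$ by $\max(v_j,0)$. By (A.9) and induction, no value changes at a training box. This gives the required network with $2M$ ReLU neurons.

(iii) Condition on $p_0$. The training parameters are independent and identically distributed, and the final order is one of at most $2^{M(2M-1)}$ subrelations of the base order. Fix a subrelation for which a random parameter fails to be compatible with probability greater than $\varepsilon$. All $J$ training parameters are compatible with it with probability at most $e^{-\varepsilon J}$.

By (5.1) and a union bound, the algorithm ends with such a subrelation with probability at most $\delta/2$. Otherwise (A.8) holds with probability at least $1-\varepsilon$ over a fresh box and its perturbation.

(iv) We have $\tau_j<0$ exactly when $s_j(x,0)>0$. Let $i,j$ be units of two connected neurons. By $(A4)$ and Lemma A.2(a), one training parameter has $\tau_i<0<\tau_j$ and another has $\tau_j<0<\tau_i$. So $i\parallel j$ in the final order.

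On the base line, the two units of a neuron are recognized by their opposite zeros. At the positive zero, (4.1) and $(A1)$ show that the slope of $y^R$ increases for an upper unit and decreases for a lower unit. Thus the learner knows the kind of every unit, and can form the family $g_i$ once it knows $s_i$.

Now run Step 2 with $v_j$ restricted to the span of the affine functions and the $g_i$ with $i\in K$ and $i\parallel j$. We claim by induction that it finds the true formula for each $s_j$. The first unit outside $K$ in the order of computation always admits a solution, since all its predecessors lie in $K$ and are incomparable with it.

For any solution, subtracting the true formula gives

$$
v_j-s_j=\ell+\sum_{i\parallel j}c_ig_i. \tag{A.10}
$$

If $i$ is the last index with $c_i\ne0$, then by (4.1) and (A.3) the jump across $i$ at an ideal $A$ is $\pm(1-\alpha)c_is_i^A$. This contradicts the records for the pair $i,j$. So all $c_i$ vanish, and the base record gives $\ell=0$. This proves the claim. The base values then give the unique formula for $y^C+y^R$ in terms of the $g_i$ and an affine function.

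In the formula for an upper endpoint, the constant term is the bias and the coefficients of $x$ are the input weights. The weight from a hidden neuron is the coefficient of its upper unit minus that of its lower unit. The normalization in Step 1 only rescales each hidden neuron by a positive constant. □

*Proof of Theorem 5.2.* For $(A2)$, take $k\le3$ units of distinct neurons. Let $j$ be the last of them, belonging to neuron $\nu$, and condition on the earlier biases. The common zero set of the other $k-1$ units is a union of at most $2^m$ polyhedra, one for each pattern of the earlier neurons. For $k=1$, this set is the whole space.

On each polyhedron, $s_j$ is $\pm b_\nu$ plus a fixed affine function. Except for at most one value of $b_\nu$, its zero set in that polyhedron is empty or has smaller dimension. The same argument applies within $\{r=0\}$. There are at most $m^3$ choices of units, so induction on $k$ gives $(A2)$ except with probability at most $2m^32^m\vartheta$.

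For $(A3)$, fix $A\subsetneq B$, and let $\nu$ be the last neuron with a unit in $B\setminus A$. For a unit $j$ of $\nu$, let $\kappa_j\ge0$ be the derivative of $y^R$ with respect to $g_j$, with the pattern held fixed. It is the same for $A$ and $B$ and does not depend on the biases.

Adding the upper unit of $\nu$ changes its slope from $\alpha$ to $1$, and its bias is $b_\nu$. Adding the lower unit changes its slope from $1$ to $\alpha$, and its bias is $-b_\nu$. So the constant term of $y^{R,B}-y^{R,A}$ involves no later bias, and the coefficient of $b_\nu$ in it is

$$
(1-\alpha)\sum_{j\in B\setminus A,\ j\text{ a unit of }\nu}\kappa_j. \tag{A.11}
$$

If this coefficient is positive, the constant term vanishes with probability at most $\vartheta$. Under $(A1)$, it is positive whenever $A$ is valid at a box.

There are at most $3^m$ pairs $A\subsetneq B$. Since $m^3\le4^m$, the total probability is at most $(2\cdot8^m+3^m)\vartheta\le3\cdot64^M\vartheta$. □

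*Proof of Theorem 5.3.* One-way functions yield a pseudorandom family of functions $\Phi:\{-1,1\}^N\to\{0,1\}$ [17, 21]. Its members have NAND circuits of polynomial size, and no polynomial-time oracle algorithm distinguishes a random member from a uniformly random function with constant advantage.

We first build a ReLU network. Put $\psi(t)=(1-t^+)^+$. Encode the input bits by $\psi(-2x_i)$, and a NAND gate with inputs $a,b$ by $\psi(3a+3b-4)$. Let $C(x)$ be the value of the last gate of the circuit for $\Phi$, and set

$$
y(x)=\Big(C(x)-\tfrac12-\sum_{i=1}^N\big(2-x_i^+-(-x_i)^+\big)^+\Big)^+. \tag{A.12}
$$

Let $M$ bound the number of ReLU neurons over the family. Increase each of their biases independently by a uniform element of a grid of $300\cdot64^M$ numbers in $[0,1/100]$.

A perturbed copy of $\psi$ always lies in $[0,1.01]$. It is zero for $t\ge3/2$. For $t\le-1/2$ it is a constant in $[1,1.01]$ that depends only on its own outer bias.

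If some $|x_i|<1$, the sum in (A.12) is at least $0.98$, so $y(x)=0$. Otherwise $C(x)$ is determined by $\Phi(\operatorname{sign}x)$ and the outer bias of the last gate. Hence anyone who draws the perturbations can answer a point query exactly with one call to $\Phi$, without knowing the circuit. On $\{-3,3\}^N$, the output is $0$ when $\Phi=0$ and a fixed positive number when $\Phi=1$.

Now take $\alpha=1/2$ and substitute $t^+=2f(t)-t$ neuron by neuron, using skip connections. We obtain a leaky ReLU network of polynomial bit length with the same point function. Each neuron keeps a nonzero weight from its last predecessor, so it is connected to an input. After deleting neurons not connected to the output, $(A1)$ holds with $\varphi(w)=|w|$. The new weights do not depend on the biases, and each new bias is the old one plus a function of earlier biases. By Theorem 5.2, $(A2)$ and $(A3)$ hold with probability at least $0.99$.

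Suppose that a learner has a polynomial mistake bound $P(L)$. Run it, within its time bound, on $J=3P(L)+N$ independent uniform points of $\{-3,3\}^N$, answering its queries as above. Accept if it finishes with at most $P(L)$ mistakes.

For a pseudorandom $\Phi$, we accept with probability at least $0.66$. For a uniformly random $\Phi$, each new input has a previously unqueried sign vector, except with negligible probability. Each prediction is then wrong with conditional probability at least $1/2$, so the acceptance probability tends to zero. This distinguishes the two cases, a contradiction. □
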